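# EXACT LINE SEARCH NEED NOT MINIMISE A SEMIALGEBRAIC CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

We ask whether exact line search produces minimising sequences when the objective is convex and semialgebraic and has a Lipschitz gradient. For steepest descent and for cyclic coordinate minimisation the answer is negative in $\mathbb R^3$. The objective can be semidefinite representable and attain its minimum, with failure from an open set of initial points. Alternatively it can be real analytic with positive definite Hessian, with failure from at least one initial point. Three is the least possible dimension. For sublevel sets lying within $O(\|x\|^\alpha)$ of a ray, we prove that steepest descent can fail exactly when $\alpha>1/2$. For coordinate minimisation the threshold is $1/3$, provided the ray is not parallel to a coordinate axis.

## 1. INTRODUCTION

Consider the problem

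$$m=\inf_{x\in\mathbb R^n}f(x),$$

where $f$ is convex and differentiable. Descent methods usually produce stationary sequences, $\nabla f(x_k)\to0$, whereas one wants minimising sequences, $f(x_k)\to m$. The question of when the first property gives the second goes back to Powell [13]. Auslender and Crouzeix [2] and Auslender, Cominetti and Crouzeix [3] characterised the convex functions for which it always does, and Aussel and Chou [4] treated nonconvex constrained problems.

These results concern all stationary sequences, but their motivation lies in the sequences that algorithms generate. The distinction matters. The gradient method with Armijo steps is minimising for every continuously differentiable convex function, well behaved or not [10]; see also [9]. For exact line search, the classical argument uses bounded sublevel sets. Convergence without this assumption is the subject of Todd [18], which we have not been able to consult, and we claim no priority for false convergence on general smooth convex functions. Powell [12] showed that coordinate minimisation can cycle on a nonconvex function. Bolte and Pauwels [8] constructed smooth convex functions on the plane for which the iterates of both methods fail to converge, although the values converge to $m$. They trace such phenomena to oscillations of the curvature.

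The usual way to exclude oscillation is to assume that $f$ is semialgebraic. This is the main setting of the convergence theory of Attouch, Bolte and Svaiter [1], in which boundedness of the iterates remains a hypothesis. We show that convexity, semialgebraicity, a Lipschitz gradient and even analyticity do not together make exact line search minimising. To our knowledge no semialgebraic example of this kind was known.

Section 2 contains the positive results: both methods are minimising in the plane and, for Lipschitz gradients, when the sublevel sets are sufficiently narrow. In Section 3 we construct algebraic curves which carry the iterates. Section 4 contains the main results, Theorems 4.1 and 4.2, which show that the conditions of Section 2 are sharp within the semialgebraic class. The general plan of prescribing the iterates and interpolating afterwards is that of [8, 11].

## 2. EXACT LINE SEARCH AND MINIMISING SEQUENCES

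Norms are Euclidean, and $L(\lambda)=\{x:f(x)\le\lambda\}$. The letters $c,C$ denote positive constants that may change from line to line.

DEFINITION 2.1: Suppose that, for every $k$, the point $x_{k+1}$ minimises $f$ on $x_k+\mathbb Rd_k$. We call $(x_k)$ a *steepest descent sequence* if $d_k=\nabla f(x_k)$, and a *coordinate sequence* if $d_k$ runs cyclically through the standard basis.

DEFINITION 2.2: Let $e$ be a unit vector and $0<\alpha<1$. The function $f$ has *width $\alpha$ along $e$* if for every $\lambda$ there is $C$ such that
$$d(x,\mathbb R_+e)\le C(1+\|x\|)^\alpha\qquad\text{for all }x\in L(\lambda).$$

**PROPOSITION 2.3.** *If $f:\mathbb R^2\to\mathbb R$ is convex and differentiable, then every steepest descent sequence and every coordinate sequence is minimising.*

PROOF: After its first step, and until it reaches a minimiser, a coordinate sequence in the plane is a steepest descent sequence. So let $(x_k)$ be a steepest descent sequence with $f(x_k)\downarrow\lambda>f(z)$. Consecutive gradients are nonzero and orthogonal. Choose coordinates with origin $z$ and axes parallel to these gradients.

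Suppose step $k$ changes coordinate $i$. Since $\langle\nabla f(x_k),x_k\rangle>0$, the gradient is a positive multiple of $\operatorname{sign}(x_k^i)e_i$. Convexity gives $\operatorname{sign}(x_k^i)x_j^i\le|x_k^i|$ for $j\ge k$. If both signs occur, coordinate $i$ is therefore bounded. If only one occurs, its absolute value is nonincreasing. Thus $(x_k)$ is bounded.

A cluster point $\bar x$ has $f(\bar x)=\lambda$ and $\nabla f(\bar x)\ne0$, so $f(\bar x-s\nabla f(\bar x))<\lambda$ for some $s>0$. By continuity $f(x_{k+1})<\lambda$ for some $k$, a contradiction. □

REMARK 2.3.1. The last paragraph shows that bounded steepest descent sequences are minimising in any dimension. They are bounded if every recession direction of $f$ is a direction of constancy, since they move orthogonally to those directions. This holds for real analytic convex functions that attain their minimum, because a ray of minimisers extends to a line. It also holds for convex rational functions on $\mathbb R^n$ that are bounded below, because a rational function with a finite limit at one end of a line has the same limit at the other.

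**THEOREM 2.4.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradient.*

(i) *If $f$ has width $1/2$ along $e$, every steepest descent sequence is minimising.*

(ii) *If $f$ has width $1/3$ along $e$, and $e$ is not parallel to a coordinate axis, every coordinate sequence is minimising.*

PROOF: Let $g_k=\nabla f(x_k)$, and suppose that $f(x_k)\ge f(z)+\delta$ for all $k$, with $\delta>0$. As $\langle g_{k+1},x_k-x_{k+1}\rangle=0$, we have $f(x_k)-f(x_{k+1})\ge c\|g_k-g_{k+1}\|^2$. In case (i), $g_k\perp g_{k+1}$. In case (ii), each component of the gradient vanishes at one of any $n$ consecutive positive indices. In both cases it follows that
$$\sum_k\|g_k\|^2<\infty.\tag{1}$$

Since $\langle g_k,x_k-z\rangle\ge\delta$, we get $\|x_k\|\to\infty$, and then $x_k/\|x_k\|\to e$. Hence $e$ is a recession direction and $\theta_k=-\langle g_k,e\rangle/\|g_k\|\ge0$. Write $x_k-z=y_k+T_ke$ with $y_k\perp e$, and let $\alpha$ be the width. Then $T_k\to\infty$ and, for large $k$,
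$$\delta/\|g_k\|+\theta_kT_k\le\|y_k\|\le CT_k^\alpha.\tag{2}$$

In case (i), (2) gives $\theta_k\le CT_k^{-1/2}$. Therefore
$$0\le T_{k+1}-T_k\le2\theta_k\|y_{k+1}-y_k\|\le C(T_{k+1}/T_k)^{1/2}$$
for large $k$, so $T_k=O(k)$. In case (ii),
$$|T_{k+1}-T_k|\le C\|y_{k+1}-y_k\|\le C(T_k^{1/3}+T_{k+1}^{1/3}),$$
so $T_k^{2/3}=O(k)$. In both cases (2) gives $\|g_k\|^2\ge c/k$, contradicting (1). □

## 3. ADMISSIBLE FAMILIES OF CURVES

We use the Tarski–Seidenberg theorem and the fact that a semialgebraic function of one variable is analytic near $+\infty$ and has a Puiseux expansion there [7]. In particular, estimates $O(t^a)$ and $o(t^a)$ for such functions may be differentiated.

Fix a unit vector $e\in\mathbb R^3$ and write points as $(y,T)\in e^\perp\times\mathbb R$. Fix rational numbers $p,q,\sigma$ with
$$q>p>\tfrac12,\qquad0<\sigma<\min\{1,2p-1\},$$
and put $\alpha=p/q$. Note that $\sigma<p$.

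We consider finitely many semialgebraic curves $(X_i(t),g_i(t),c_i(t))$ in $\mathbb R^3\times\mathbb R^3\times\mathbb R$, defined for large $t$. They will be points, gradients and values of the objective. Put
$$\Psi_{ij}(t,s)=c_j(s)-c_i(t)-\langle g_i(t),X_j(s)-X_i(t)\rangle.$$

DEFINITION 3.1: The family is *admissible* if the following conditions hold.

(a) We have $c_i\to0$ and
$$X_i=\big(t^p(\xi_i+o(1)),\ t^q(\tau+o(1))\big),\qquad g_i=m_i\big(t^{-p}(\nu_i+o(1)),\ -t^{-q}(\alpha/\tau+o(1))\big).$$
Here $\tau,m_i>0$, the $\nu_i$ positively span $e^\perp$, and $\langle\nu_i,\xi_j\rangle\le\langle\nu_i,\xi_i\rangle=1$.

(b) We have $c_i'=\langle g_i,X_i'\rangle$.

(c) Call $(i,j)$ *tight* if $\langle\nu_i,\xi_j\rangle=1$. For each tight pair with $i\ne j$ there is an integer $d$ such that, for large $t$,
$$\Psi_{ij}(t,t+d)\ge ct^{-1-\sigma},\qquad\langle g_i'(t),X_j(t+d)-X_i(t)\rangle=O(t^{-2}).$$

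These finitely many asymptotic conditions imply all the inequalities needed for convex interpolation.

**PROPOSITION 3.2.** *For an admissible family there is $t_0$ such that, for all $s,t\ge t_0$,*
$$\Psi_{ij}(t,s)\ge\|g_i(t)-g_j(s)\|^2.\tag{3}$$
*Moreover $\Psi_{ii}(t,s)>0$ if $s\ne t$, and $\Psi_{ij}(t,s)\ge ct^{-1-\sigma}$ if $i\ne j$.*

PROOF: Put $r=s/t$. By (a), as $\min\{s,t\}\to\infty$,
$$\Psi_{ij}=m_i\big(1-\alpha+\alpha r^q-\langle\nu_i,\xi_j\rangle r^p\big)+o(1+r^q).$$
We have $r^p\le1-\alpha+\alpha r^q$, with equality only at $r=1$. So $\Psi_{ij}$ is bounded below by a positive constant, unless the pair is tight and $r$ lies in a prescribed neighbourhood of $1$. Since $g_i\to0$, only this last case needs attention.

By (b), $\partial_t\Psi_{ij}=-\langle g_i'(t),X_j(s)-X_i(t)\rangle$. Differentiating again, for a tight pair and bounded $r$,
$$t^2\partial_t^2\Psi_{ij}=m_ip\big(q-p-(p+1)(r^p-1)+(q+1)(r^q-1)\big)+o(1).$$
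Choose the neighbourhood of $1$ to be an interval on which $\partial_t^2\Psi_{ij}\ge cs^{-2}$.

If $i=j$, then $\Psi_{ii}$ and $\partial_t\Psi_{ii}$ vanish at $t=s$. Hence $\Psi_{ii}\ge cs^{-2}(t-s)^2$, while $\|g_i(t)-g_i(s)\|^2\le Cs^{-2p-2}(t-s)^2$.

If $i\ne j$, expand in $t$ about $s-d$ and use (c). With $h=t-s+d$,
$$\Psi_{ij}\ge cs^{-1-\sigma}-Cs^{-2}|h|+cs^{-2}h^2\ge cs^{-1-\sigma}-C's^{-2}.$$
The last term is negligible since $\sigma<1$. Finally $\|g_i(t)-g_j(s)\|^2=O(s^{-2p})=o(s^{-1-\sigma})$. □

The next construction is the core of the paper. Seen along $e$, the iterates run back and forth along two adjacent sides of a slowly growing square. At each turning point they take one very short step. Each of the two sides is visited with gradients of two different lengths, and this provides the margin required in (c).

**PROPOSITION 3.3.** *Let $q=p+\frac12$ and $e=(0,0,1)$, and let $S$ exchange the first two coordinates. There are curves $(X_i,g_i,c_i)$, $i=0,1,2$, which together with the curves $(SX_i,Sg_i,c_i)$ form an admissible family and have the following property. For large $t$, each step of the path*
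$$X_0(t)\to X_1(t)\to X_2(t)\to SX_0(t+1)$$
*is a positive multiple of minus the gradient prescribed at its start, and is orthogonal to the gradient prescribed at its end.*

PROOF: A superscript $+$ denotes evaluation at $t+1$. Put
$$w=t^p,\qquad\omega=t^{-\sigma},\qquad\theta=\tfrac12\sqrt{p/t},\qquad T=\tau t^q,\qquad\tau=2\sqrt p/q.$$
Then $T'=4w\theta$, $\theta T'=w'$, $\alpha/\tau=\sqrt p/2$ and $1/t=o(\omega)$.

*Directions.* Define
$$\theta_0=\theta(1+6\omega),\qquad\psi_0=\theta^2(\tfrac12+3\omega),\qquad\psi_2=\psi_0^++\theta\theta_0^+,$$
$$\theta_1=\frac{\psi_0+\psi_2}{\theta_0+\theta},\qquad\psi_1=\theta_0\theta_1-\psi_0,$$
and
$$U_0=(\psi_0,-1,\theta_0),\quad U_1=(-1,\psi_1,\theta_1),\quad U_2=(\psi_2,1,\theta),\quad U_3=SU_0^+=(-1,\psi_0^+,\theta_0^+).$$
Substitution gives the exact relations $U_0\perp U_1$, $U_1\perp U_2$ and $U_2\perp U_3$. Also $\psi_i=O(1/t)$ and
$$\theta_1=\theta\,\frac{1+6\omega+O(1/t)}{1+3\omega}=\theta(1+3\omega+o(\omega)).$$

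*Points.* Let $X_0=(w-w'\omega,\ w,\ T)$ and $D=SX_0^+-X_0$. Up to a relative error $O(1/t)$ in each coordinate,
$$D=\big(w'(1+\omega),\ w'(1-\omega),\ T'\big).$$
The vectors $U_0,U_1,U_2$ form a basis, so we can write $D=\ell_0U_0+\ell_1U_1+\ell_2U_2$. Taking the scalar product with $U_1$ gives
$$\ell_1=w'\omega(2+o(1)).$$
The second coordinate gives $\ell_2=\ell_0+O(w/t)$. The third then gives
$$\ell_0=2w(1-3\omega+o(\omega)).$$
Thus all $\ell_i$ are positive. Set $X_1=X_0+\ell_0U_0$ and $X_2=X_1+\ell_1U_1$. Both points have the form
$$\big(w(1+O(1/t)),\ -w(1-6\omega+o(\omega)),\ T(1+O(1/t))\big).\tag{4}$$
Differentiating, we find
$$\langle U_i,X_i'\rangle=w'\omega(a_i+o(1)),\qquad a_0=6,\quad a_1=3,\quad a_2=6(1-\sigma/p)>0.$$

*Values and gradients.* Put
$$c_0=t^{-\sigma},\qquad c_1=(t+\tfrac12)^{-\sigma},\qquad c_2=(t+\tfrac34)^{-\sigma},$$
$$g_i=-\gamma_iU_i,\qquad\gamma_i=-c_i'/\langle U_i,X_i'\rangle>0.$$
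Condition (b) and the stated property of the path now hold exactly. Writing $b=\sigma t^{-1-\sigma}$, we have
$$\gamma_i\sim\frac{b}{a_iw'\omega}=\frac{\sigma}{a_ip}\,t^{-p}.$$
So (a) holds with $\xi_0=(1,1)$, $\xi_1=\xi_2=(1,-1)$, $\nu_0=(0,1)$, $\nu_1=(1,0)$, $\nu_2=(0,-1)$, and their reflections.

*Tight pairs.* We have
$$\gamma_1\ell_1\sim\tfrac23b,\qquad\gamma_0^+\ell_1\sim\tfrac13b,\qquad\langle U_3,D\rangle\sim5w'\omega.$$
Also $|U_1|^2$ and $\langle U_1,U_3\rangle$ tend to $1$. Up to the symmetry $S$ there are seven tight pairs with $i\neq j$. The table lists them, with the limit of $\Psi/b$ split into the contribution of the values and that of the scalar product.

| gradient | point | $\lim\Psi/b$ |
|---|---|---|
| $g_1$ | $X_0$ | $\frac12+0$ |
| $g_1$ | $X_2$ | $-\frac14+\frac23$ |
| $g_1$ | $SX_0^+$ | $-\frac12+\frac23$ |
| $Sg_0^+$ | $X_0$ | $1-\frac56$ |
| $Sg_0^+$ | $X_1$ | $\frac12-\frac13$ |
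| $Sg_0^+$ | $X_2$ | $\frac14+0$ |
| $g_2$ | $X_1$ | $\frac14+0$ |

All seven limits are positive, which is the first half of (c).

In the first six rows, (4) shows that the difference of the two points is $w\,(O(t^{-1}),O(1),O(t^{-1/2}))$. The derivative of the gradient is $w^{-1}(O(t^{-1}),O(t^{-2}),O(t^{-3/2}))$. In the last row these two vectors have norms $O(w/t)$ and $O(1/(wt))$. In every case their scalar product is $O(t^{-2})$. □

**PROPOSITION 3.4.** *Let $q=p+1$, $e=(1,1,1)/\sqrt3$ and $S(x^1,x^2,x^3)=(x^3,x^1,x^2)$. Put $H(t)=t^q/q$, $c_0(t)=t^{-\sigma}$ and*
$$X_0(t)=\big(H(t-1),H(t),H(t+1)\big),\qquad g_0(t)=\Big(-\frac{1-c_0'(t)}{(t-1)^p},\ t^{-p},\ 0\Big).$$
*The three curves $(S^jX_0,S^jg_0,c_0)$ form an admissible family. The step from $X_0(t)$ to $SX_0(t+1)$ is parallel to the first axis and orthogonal to $Sg_0(t+1)$.*

PROOF: Condition (b) and the last assertion are immediate. Since $\langle g_0,e\rangle\sim-pt^{-q}/\sqrt3$, condition (a) holds with $\tau=\sqrt3/q$, $m_0=1$, $\xi_0=(-1,0,1)$ and $\nu_0=(-1,1,0)$.

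We have $\langle\nu_0,S\xi_0\rangle=-2$ and $\langle\nu_0,S^{-1}\xi_0\rangle=1$. Up to symmetry, the only pair to check in (c) is therefore $g_0(t)$ with $S^{-1}X_0(t-1)$. This point differs from $X_0(t)$ only in the third coordinate, in which $g_0$ and $g_0'$ vanish. Hence $\Psi=c_0(t-1)-c_0(t)\sim\sigma t^{-1-\sigma}$, and the scalar product in (c) is zero. □

## 4. STATIONARY SEQUENCES THAT ARE NOT MINIMISING

A function is *semidefinite representable* if its epigraph is a linear projection of the solution set of a linear matrix inequality. Such a function is semialgebraic. A *Nash function* is a real analytic semialgebraic function.

In the next two theorems, "the method" is either steepest descent, with $1/2<\alpha<1$, or cyclic coordinate minimisation, with $1/3<\alpha<1$. In the second case $e$ is not parallel to a coordinate axis.

**THEOREM 4.1.** *There are a semidefinite representable convex function $f:\mathbb R^3\to\mathbb R$ and a nonempty open set $V$ such that:*

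(i) *$f$ has a Lipschitz gradient, attains its minimum, and has width $\alpha$ along some $e$;*

(ii) *from every $x_0\in V$, each line search of the method has a unique solution, and*
$$\nabla f(x_k)\to0,\qquad f(x_k)\to0>\min f.$$

**THEOREM 4.2.** *There are a convex Nash function $f:\mathbb R^3\to\mathbb R$ and a point $x_0$ such that:*

(i) *$f$ is bounded below, satisfies $0\prec\nabla^2f\preceq2I$ everywhere, and has width $\alpha$ along some $e$;*

(ii) *from $x_0$, each line search of the method has a unique solution, and*
$$\nabla f(x_k)\to0,\qquad f(x_k)\to0>\inf f.$$

REMARK 4.2.1. By Remark 2.3.1, for steepest descent the function in Theorem 4.2 can neither attain its infimum nor be rational.

Decreasing $\alpha$ if necessary, we may assume that $\alpha=p/q$ with $p>1/2$ rational and $q$ as in Proposition 3.3 or 3.4. Take the corresponding admissible family. Any differentiable convex function with
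$$f(X_i(t))=c_i(t),\qquad\nabla f(X_i(t))=g_i(t)\tag{5}$$
for all $i$ and all large $t$ admits a run of the method along the curves, starting at $X_0(t)$ for any large $t$. Along this run the values and the gradients tend to $0$.

Choose $\delta>0$ with $3\delta<\min_im_i(1-\alpha)$. Increase $t_0$ so that, for $t\ge t_0$, the steps are as described in Section 3 and
$$|c_i|+\|g_i\|^2\le\delta/8,\qquad\langle g_i,X_i\rangle-c_i>2\delta,\qquad\langle X_i,e\rangle\ge\tau t^q/2,\qquad\langle g_i,e\rangle<0.\tag{6}$$

**LEMMA 4.3.** *A convex function satisfying (5) for all large $t$ has width $\alpha$ along $e$.*

PROOF: On $L(\lambda)$ we have $\langle g_i(t),x\rangle\le C$ for all $i$ and all $t\ge t_1$, with $t_1$ large. Since the $\nu_i$ positively span $e^\perp$, every $x=(y,T)\in L(\lambda)$ satisfies
$$\|y\|\le C(t^p+t^{p-q}|T|),\qquad t\ge t_1.$$
Taking $t=\max\{t_1,|T|^{1/q}\}$ gives $\|y\|\le C(1+|T|)^\alpha$. Choosing $i$ with $\langle g_i(t_1),(y,0)\rangle\ge0$ shows that $T$ is bounded below. □

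PROOF OF THEOREM 4.1: We assemble a set $J$ of triples $(x,g,c)$. For an ordered pair of triples write $\Psi=c'-c-\langle g,x'-x\rangle$. We first put in $J$ the curves for $t\ge t_0$ and the triple $(0,0,-\delta)$. By (6), $\Psi\ge\delta/2$ between this triple and any curve point, in either order.

*Three initial steps.* Let $a=X_0(t_0)$. Choose an orthonormal basis $v_0,v_1,v_2$ with $\langle v_j,e\rangle>0$ and $v_2\perp g_0(t_0)$. For coordinate minimisation take the standard basis. For steepest descent such a basis exists because $g_0(t_0)$ is neither parallel nor orthogonal to $e$.

Let $z_0,z_1,z_2$ be the coordinates in this basis with origin $a$. The curves go to infinity in the direction $e$. So there is $\varrho>0$ such that all points included so far have all coordinates at least $-\varrho$. With $I=[-\varrho-3,-\varrho-2]$, put
$$E_0=I\times I\times I,\qquad E_1=\{0\}\times I\times I,\qquad E_2=\{0\}\times\{0\}\times I.$$
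For $j=2,1,0$ in turn, add the triples
$$(x,\,-\Lambda_jv_j,\,A_j(x)),\qquad x\in E_j,\qquad A_j=\Lambda_j(-z_j-\varrho-1).$$
We have $A_j\ge\Lambda_j$ on $E_j$, and $A_j\le-\Lambda_j$ at all points previously included. The affine functions $c+\langle g,\cdot-x\rangle$ of the previous triples are uniformly bounded on $E_j$. Hence, for large $\Lambda_j$, we have $\Psi\ge1$ between a new triple and a previous one, in either order.

The gradients in $J$ are bounded. Together with Proposition 3.2, this gives $M$ such that
$$\Psi\ge\|g-g'\|^2/M\tag{7}$$
for all pairs. Moreover $\Psi=0$ only for equal triples or for two triples over the same $E_j$.

*Interpolation.* Following the construction of [6, 17], put
$$\varphi(v)=\sup_{(x,g,c)\in J}\Big\{\langle x,v\rangle-c+\frac{\|v-g\|^2}{2M}\Big\},\qquad f=\varphi^*.$$
The function $\varphi-\|\cdot\|^2/(2M)$ is convex, so $f$ has an $M$-Lipschitz gradient. By (7), the supremum at $v=g$ is attained at $(x,g,c)$, and only at triples for which $\Psi=0$. Thus $\varphi(g)=\langle x,g\rangle-c$ and $x\in\partial\varphi(g)$. Equivalently, $f(x)=c$ and $\nabla f(x)=g$. In particular $\min f=f(0)=-\delta$, and Lemma 4.3 applies.

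*The runs.* Starting in $E_0$, the method can move along $v_0$ to $E_1$, along $v_1$ to $E_2$, and along $v_2$ to $a$. Indeed, each of these steps is orthogonal to the gradient at its end. From $a$ it can follow the curves.

No other run is possible. Every gradient $g$ met on the way has $\langle g,e\rangle<0$. For $v$ near $g$, the terms defining $\varphi(v)$ tend uniformly to $-\infty$ as $t\to\infty$, so the supremum may be restricted to a compact set. By Danskin's formula, $\partial\varphi(g)=\{x:\nabla f(x)=g\}$ is then the convex hull of the points of the active triples. It is the single curve point, or the set $E_j$.

Two minimisers of $f$ on a line have the same gradient. The lines parallel to $v_{j-1}$ meet $E_j$ at most once. So every line search has a unique solution, and we may take $V=\operatorname{int}E_0$.

*Representability.* The function $f$ is the infimal convolution of $\frac M2\|\cdot\|^2$ with a function $f_0$. The epigraph of $f_0$ is the closed convex hull of the points
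$$\big(x-g/M,\ c-\|g\|^2/(2M)\big),\qquad(x,g,c)\in J,$$
together with a vertical ray issuing from one of them. Each $E_j$ may be replaced here by its vertices, which leaves a semialgebraic set of dimension one.

By Scheiderer's theorem [15], the closed convex hull of such a set is a projection of the solution set of a linear matrix inequality. The infimal convolution is attained, so $\operatorname{epi}f$ is the sum of two such projections, and is itself one. □

REMARK 4.3.1. Along these runs $\|\nabla f(x_k)\|=o(f(x_k))$, because $\sigma<p$. Hence $f>0$ on the balls of radius $2$ about all late iterates. The limit $0$ is therefore a local infimum value in the sense of [4, Definition 2.1]. So a convex function can have local infimum values other than its infimum, and they can trap exact line search.

For Theorem 4.2 we first smooth the conjugate function. We then show that a run of the method survives a sufficiently accurate approximation.

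**LEMMA 4.4.** *There is a Lipschitz semialgebraic function $F$ of class $C^3$ on $\mathbb R^3$ that satisfies (5) for all large $t$, and*
$$0\prec\nabla^2F\preceq I,\qquad F\ge-\delta,\qquad F(0)\le-\delta/2.$$

PROOF: Write $v=(\eta,-\zeta)$ with $\zeta>0$. Choose an integer $l$ with $2l(1-\alpha)\ge1$. Then
$$\rho(v)=\Big(\frac{\|\eta\|}{K\zeta^\alpha}\Big)^{2l}+\frac\zeta{\zeta_0}$$
is convex. By (a), we can fix $K$ so that, for every $\zeta_0>0$, we have $\rho(g_i(t))<1$ for large $t$. Let $\Omega=\{\zeta>0,\ \rho<2\}$, where $\zeta_0$ will be small. Define
$$h_i(t,v)=\langle X_i(t),v\rangle-c_i(t)+\tfrac12\|v-g_i(t)\|^2,\qquad\varphi_i(v)=\sup_{t\ge t_0}h_i(t,v).$$

*Each $\varphi_i$ is analytic near every point of $\Omega$ at which $\varphi_i\ge\delta/2$.* Put $t=r\zeta^{-1/q}$ and $\hat\eta=\eta/\zeta^\alpha$, which is bounded on $\Omega$. By (6), for small $\zeta_0$,
$$h_i\le C\|\hat\eta\|r^p-\tau r^q/2+\delta/4.\tag{8}$$
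So $h_i\ge\delta/2$ confines $r$ to a fixed compact subinterval of $(0,\infty)$. On compact intervals, $h_i$ converges in $C^2$ to $\langle\xi_i,\hat\eta\rangle r^p-\tau r^q$ as $\zeta\to0$, uniformly in $\hat\eta$.

If $\varphi_i\ge\delta/2$, then $\langle\xi_i,\hat\eta\rangle$ is bounded below by a positive constant. The limit function then has exactly one critical point, a nondegenerate maximum. For small $\zeta_0$, the maximiser of $h_i$ is therefore unique, nondegenerate and greater than $t_0$. The implicit function theorem proves the claim.

*A smooth maximum.* We use the smooth maximum of [5], with a variable scale. Let $\beta$ be a convex piecewise polynomial function of class $C^3$ with $\beta(z)=|z|$ for $|z|\ge1$. For $s>0$ put
$$\mu(a,b,s)=\tfrac12\big(a+b+s\,\beta((a-b)/s)\big).$$
This function is jointly convex and nondecreasing in each variable. It lies between $\max\{a,b\}$ and $\max\{a,b\}+s$, and equals $\max\{a,b\}$ when $|a-b|\ge s$. It also commutes with the addition of a common term to $a$ and $b$.

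Start with
$$\chi(v)=\delta-\sqrt\zeta+\tfrac12\|v\|^2.$$
For each $i$ in turn, replace $\chi$ by $\mu(\chi,\varphi_i,\zeta^4)$. Finally add $(\rho-1)_+^4/(2-\rho)$, and call the result $\varphi$.

The function $\varphi$ is semialgebraic, and $\varphi-\frac12\|\cdot\|^2$ is convex on $\Omega$. For small $\zeta_0$ we have $\delta-\sqrt\zeta-\zeta^4>\delta/2$. So $\varphi_i$ has no effect near points where $\varphi_i<\delta/2$, and $\varphi$ is of class $C^3$.

By (3), $h_i(\cdot,g_i(t))$ is maximal at $t$. Hence
$$\varphi_i(g_i(t))=\langle X_i,g_i\rangle-c_i>2\delta,\qquad\nabla\varphi_i(g_i(t))=X_i(t).$$
By Proposition 3.2, every other $\varphi_j$ is smaller at $g_i(t)$ by at least $ct^{-1-\sigma}$, whereas $\zeta^4=O(t^{-4q})=o(t^{-2})$. Thus $\varphi=\varphi_i$ near $g_i(t)$ for large $t$.

*Conjugation.* Let $F(x)=\sup_{v\in\Omega}\{\langle x,v\rangle-\varphi(v)\}$. The expression in braces tends to $-\infty$ at every boundary point of $\Omega$ other than $0$. At $0$ its upper limit is at most $-\delta$. By (8), for small $\zeta$ its value at $(0,-\zeta)$ is $-\delta+\sqrt\zeta+O(\zeta)$, which exceeds $-\delta$.

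The supremum is therefore attained in $\Omega$, and $F>-\delta$. It follows that $\nabla\varphi:\Omega\to\mathbb R^3$ is a $C^2$ diffeomorphism with inverse $\nabla F$. This gives the regularity, the Hessian bounds and (5). Finally, $F$ is Lipschitz because $\Omega$ is bounded, and $F(0)\le-\delta/2$ because $\varphi\ge\delta/2$. □

The next lemma uses the following consequence of the formal classification of linear difference systems ([14], [19, Chapter 6]). *If $A$ is an invertible matrix over the field of complex formal Puiseux series in $1/t$, there is an invertible matrix $B$ over that field such that $B(t+1)^{-1}A(t)B(t)$ is upper triangular.* The same holds for singular $A$: take the first column of $B$ in $\ker A$ and argue by induction on the size.

**LEMMA 4.5.** *Let $Z$ be a semialgebraic curve in $\mathbb R^3$. Let $\Phi$ be a semialgebraic map, of class $C^2$ near $Z(t)$, with $\Phi(Z(t))=Z(t+1)$ for large $t$. Then the following holds for every sufficiently large $N$.*

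*Suppose that, for all large integers $k$, a map $\widetilde\Phi$ is continuous on the closed ball $\mathcal B_k$ of radius $k^{-N}$ about $Z(k)$, and $\|\widetilde\Phi-\Phi\|\le k^{-2N}$ on $\mathcal B_k$. Then there are $k_0$ and points $z_k\in\mathcal B_k$, $k\ge k_0$, with $z_{k+1}=\widetilde\Phi(z_k)$.*

PROOF: Put $A(t)=D\Phi(Z(t))$. A positive semialgebraic function of $t$ eventually lies between two powers of $t$. So there is $K$ such that
$$\|\Phi(Z(t)+u)-Z(t+1)-A(t)u\|\le t^K\|u\|^2\qquad\text{for }\|u\|\le t^{-K}.$$
For $N\ge K$ we must therefore solve
$$u_{k+1}=A(k)u_k+r_k(u_k),\qquad\|u_k\|\le k^{-N},$$
where $r_k$ is real, continuous and $O(k^{K-2N})$.

Triangularise $A$ formally and truncate $B$ at a sufficiently high order. This gives an upper triangular matrix function $\Lambda$ such that
$$\hat A(t)=B(t+1)\Lambda(t)B(t)^{-1}=A(t)+O(t^{-N}).$$
The matrices $B$, $B^{-1}$ and $\Lambda$ are $O(t^L)$. Neither $L$ nor the expansions of the diagonal entries up to order $1/t$ depend on $N$, once $N$ is large.

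For a diagonal entry $\lambda$, consider the scalar equation $a_{k+1}=\lambda(k)a_k+b_k$ with $|b_k|\le k^{-\nu}$. Since $|\lambda|^2$ has a Puiseux expansion, there are two cases.

- If $|\lambda(k)|\ge1-C/k$ and $\nu>C+1$, take $a_k=-\sum_{j\ge k}b_j/(\lambda(k)\cdots\lambda(j))$.
- If $k(1-|\lambda(k)|)\to+\infty$, solve forwards from $a_{k_0}=0$, with $k_0$ so large that $|\lambda(k)|\le1-(\nu+1)/k$ for $k\ge k_0$.

In both cases $a_k=O(k^{1-\nu})$, with a constant independent of $k_0$. Back substitution now gives a linear solution operator $\mathcal S$ for $u_{k+1}=\hat A(k)u_k+b_k$. It sends right-hand sides of order $k^{K-2N}$ to solutions of order $k^{K+L'-2N}$, where $L'$ is independent of $N$.

Take $N>K+L'$ and then $k_0$ large. The map
$$u\mapsto\mathcal S\big((A-\hat A)u+r(\operatorname{Re}u)\big)$$
sends the set of complex sequences with $\|u_k\|\le k^{-N}$ into itself. In the product topology this set is compact and convex, and the map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. Its real part solves the required equation. □

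PROOF OF THEOREM 4.2: Take $F$ from Lemma 4.4. Its Hessian is positive definite. So near the curves each step of the method is a semialgebraic map of class $C^2$, by the implicit function theorem.

For steepest descent, let $\Phi$ be six consecutive steps and $Z(t)=X_0(2t)$. For coordinate minimisation, let $\Phi$ be three steps and $Z(t)=X_0(3t)$. Fix $N\ge1$ for which Lemma 4.5 holds.

We use Shiota's approximation theorem [16]: *a $C^2$ semialgebraic function on $\mathbb R^3$ can be approximated by a Nash function, together with its derivatives up to order two, within any positive continuous semialgebraic error function.* Apply it to $F$ with error
$$\varepsilon(x)=\min\big\{\delta/4,\ (1+\|x\|)^{-N'},\ \tfrac12\lambda_{\min}(\nabla^2F(x))\big\}.$$
The resulting Nash function $f$ is bounded below and satisfies $0\prec\nabla^2f\preceq2I$ and $f(0)<0$. It has width $\alpha$, by Lemma 4.3 applied to $F$. This proves (i).

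Let $\widetilde\Phi$ be the corresponding composition of steps for $f$. Near the curve points with parameter $t$, the following quantities are bounded by fixed powers of $t$, on balls whose radii are fixed negative powers of $t$:

- $\|\nabla F\|^{-1}$ and $\|(\nabla^2F)^{-1}\|$;
- the lengths of the steps for $F$;
- the derivatives of the step maps for $F$.

Below, $K'$ denotes exponents independent of $N'$. Replacing $F$ by $f$ changes a search direction by $O(t^{K'-qN'})$. The new line passes within $O(t^{K'-qN'})$ of the old minimiser, and the derivative of $f$ along it is of that order at the nearest point. The lower bound on the Hessian shows that the new minimiser exists and is within $O(t^{K'-qN'})$ of the old one. It is unique and depends continuously on the starting point.

The same estimate passes to the finite composition. We may enlarge $N$, before choosing $N'$, so that all intermediate points stay in the balls above. For $N'$ large, the hypotheses of Lemma 4.5 then hold.

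We obtain a run of the method for $f$ whose distance from the corresponding points of the curves tends to $0$. Both $F$ and $\nabla F$ are Lipschitz, and $\varepsilon(x)\to0$ as $\|x\|\to\infty$. Hence $f(x_k)\to0$ and $\nabla f(x_k)\to0$, whereas $\inf f\le f(0)<0$. □

Adding $\frac12\|x'\|^2$ in further variables $x'$, and starting with $x'=0$, extends Theorem 4.2 to every dimension $n\ge3$. With Proposition 2.3 and Theorem 2.4, this gives the following characterisation.

*Let $n\ge2$ and $0<\alpha<1$, and consider the convex functions on $\mathbb R^n$ with Lipschitz gradient and width $\alpha$ along some ray. Then*

$$\text{all their steepest descent sequences are minimising}\iff n=2\ \text{ or }\ \alpha\le\tfrac12.$$

*If the ray is required not to be parallel to a coordinate axis, then*

$$\text{all their coordinate sequences are minimising}\iff n=2\ \text{ or }\ \alpha\le\tfrac13.$$

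*Both equivalences remain true when the functions are also required to be real analytic, semialgebraic, strictly convex and bounded below.*
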